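# Peeling Decoding of Generalized LDPC Codes Over the BEC with Component Codes of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a non-asymptotic analysis of peeling decoding for random generalized low-density parity-check (GLDPC) codes over the binary erasure channel (BEC). Liu, Olmos and Koch showed that, for fixed degrees, a probabilistic model of this decoder stays within $O(E^{-1/6})$ of the solution of a system of differential equations, where $E$ is the number of edges. We analyze the decoder itself, allow component codes of any length $K$, and describe in closed form its variable nodes and the edges that its check nodes cannot resolve. For bounded variable degrees, a deviation $\delta$ has probability at most $O(K)\exp(-cE\delta^2/K)$ under blockwise maximum-likelihood (ML) decoding of the component codes, and at most $O(1/\delta)\exp(-cE\delta^2\max\{\delta,K^{-1/2}\})$ under bitwise ML decoding. For large $K$ and small $\delta$, both exponents are optimal up to constants in the worst case over ensembles. Hence, with bitwise ML decoding and bounded variable degrees, density evolution locates the erasure probability at which a given positive fraction of the graph survives to within $O((\log E/E)^{1/3})$, for all linear component codes. The exponent $1/3$ cannot be improved. We also show that the probabilistic model is exact when no erasure pattern heavier than the minimum distance is decodable, and we correct it in the other cases.

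## I. Introduction

A generalized low-density parity-check (GLDPC) code, as introduced by Tanner [1], is defined by a bipartite graph in which some single parity-check (SPC) nodes give way to generalized constraint (GC) nodes, each enforcing a linear component code. Over the BEC, such codes can be decoded by peeling decoding (PD) [2], which deletes a variable node as soon as a check node determines its value.

Liu, Olmos and Koch [3] modeled ML decoding at the GC nodes by a probabilistic peeling decoder (P-PD). It declares a node of residual degree $w$ decodable with probability $p_w$, the fraction of weight-$w$ erasure patterns that the component code corrects. Their main result [3, Thm. 4] rests on Wormald's theorem [4]. It states that each component $Z^{(\ell)}$ of the residual degree distribution (DD) satisfies

$$P\big(|Z^{(\ell)}/E-z^{(\ell/E)}|>\xi E^{-1/6}\big)=O\big(\exp(-\sqrt E)\big),\tag{1}$$

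where $E$ is the number of edges, $z$ solves a system of differential equations, and $\xi$ depends on the degrees, which are fixed. The agreement between P-PD and the actual decoder is supported there by simulation.

More is known for fixed degrees. Warnke's version of Wormald's theorem [5] gives Gaussian tails where the differential equations are Lipschitz, with an error factor that is exponential in the Lipschitz constant. Thresholds under bitwise ML decoding follow from extrinsic information transfer (EXIT) functions [6] or density evolution [7], and the peeling of protograph GLDPC codes is studied in [8]. For fixed LDPC ensembles with a single nonzero critical point, [9] and [10] describe the waterfall more finely than we do. Component codes of growing length have been analyzed asymptotically in product-like constructions with bounded-distance (BD) decoding [11], [12]. We know of no earlier bound that holds uniformly over all linear component codes. The difficulty is that, with long components, the graph is not locally a tree and one deletion can make a constant fraction of all edges decodable.

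In this paper we prove such a bound. Theorem 2 applies to the actual decoder, to any decoding profile $(p_w)$, and to any schedule that does not look ahead. It holds until the decoder stops, and its constants are explicit. For bitwise ML decoding and bounded variable degrees, it gives the accuracy and confidence of (1) with $\xi=7$, even if the component codes have length proportional to $E$. Theorems 5 and 6 show that the dependence of its exponents on the component length is the best possible, and that the resulting bound on the waterfall width is optimal up to a logarithmic factor.

Our description differs from that of [3] in two respects. We measure the distance from the state to a curve, and do not parametrize that curve by the iteration count. We also track only the total number of edges that are decodable but not yet deleted, because their distribution over check degrees depends on the schedule. Neither choice affects the prediction of the final residual size.

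The proof uses a two-sided form of the random-label construction that Janson and Luczak [13] devised for the $k$-core, and that has also been used for threshold processes [14]. The main new ingredients are two concentration inequalities for the number of erasures that an arbitrary linear code leaves unresolved (Lemmas 10 and 11). The first starts from a known covariance representation [15]. The second passes from the conditional entropy to its derivative, an idea used for EXIT curves in [16]. It relies on the supermodularity of that entropy, which is also exploited in [17].

Sections II and III define the ensembles and the decoder. Section IV contains the main theorem and its consequences, and Section V the lower bounds. Section VI treats generalized variable nodes, and Section VII concludes. The longer proofs are in the appendices.

## II. GLDPC Ensembles

### A. Degree distribution

Each side of the Tanner graph has $E$ sockets, and the edges form a uniformly random perfect matching between the two sides. Parallel edges are allowed and occupy distinct positions of a component code. A fraction $\lambda_i$ of the variable sockets belongs to nodes of degree $i\le J$, and $\lambda(y)=\sum_i\lambda_iy^{i-1}$. Check node $c$ carries a binary linear code of length $K_c\le K$. The codes may differ from node to node, and all parameters may depend on $E$. The ensemble $\mathcal C_{J,K,\nu}$ of [3] is the $(J,K)$-regular case with a fraction $\nu$ of GC nodes.

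### B. Local decoding rules

If the sockets in a set $S$ are unknown to node $c$, let $\beta_c(S)$ be those that it cannot determine. We call $\beta_c$ a *local rule* if

$$\beta_c(S)\subseteq S,\qquad \beta_c(\beta_c(S))=\beta_c(S),\qquad S\subseteq S'\Rightarrow\beta_c(S)\subseteq\beta_c(S').\tag{2}$$

Rules may be random, provided that they are independent of each other, of the graph, and of the channel. We use three types.

- *Threshold rule:* $\beta_c(S)=\emptyset$ if $|S|\le\Theta_c$, and $\beta_c(S)=S$ otherwise. BD decoding with minimum distance $d$ has $\Theta_c=d-1$.
- *Block-ML rule:* $\beta_c(S)=S$ if $S$ contains the support of a nonzero codeword, and $\beta_c(S)=\emptyset$ otherwise. This is the ML decoding of [3].
- *Bit-ML rule:* $\beta_c(S)$ is the union of the codeword supports contained in $S$.

For a set $S$ of check sockets, $\beta_c(S)$ refers to the part of $S$ at $c$, and $\beta(S)=\bigcup_c\beta_c(S)$. Let $S_x$ contain each check socket independently with probability $x$, and define

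$$b_j(x)=\frac jE\sum_cP(|\beta_c(S_x)|=j),\qquad f(x)=\frac1E\sum_tP\big(t\in\beta(S_x\cup\{t\})\big),$$

where $t$ runs over the check sockets. The polynomial $f$ is nondecreasing on $[0,1]$, and

$$b(x):=\sum_{j\ge1}b_j(x)=xf(x).$$

For bit-ML rules, $f$ is the average EXIT function of the check nodes [6]. For block-ML rules with profiles $(p_{c,w})$,

$$b_j(x)=\sum_c\frac{K_c}{E}(1-p_{c,j})\binom{K_c-1}{j-1}x^j(1-x)^{K_c-j}.\tag{3}$$

## III. Peeling Decoding over the BEC

Variable nodes have local rules too. A received node has the rule that always returns $\emptyset$. An erased node returns $S$ if $S$ consists of all its sockets, and $\emptyset$ otherwise. During decoding, we apply the rule of each node to its remaining sockets. The sockets returned are *blocked*, and the other remaining sockets are *free*.

> **Algorithm 1 (PD with local rules).**
>
> *Initialization.* While some variable socket is free, delete its edge.
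>
> *Iteration.* While some check socket is free:
>
> 1. Select a free check socket and delete its edge.
> 2. While some variable socket is free, delete its edge.

Each iteration removes one variable node. Selections may depend on the channel output, the rules, the edges already deleted, and independent randomness. They may not depend on how the remaining sockets are matched. The schedule of [3], which picks a decodable check node uniformly and deletes all its edges, is of this kind. One of its iterations is a run of ours.

### A. Comparing P-PD and ML-PD

In P-PD, a non-decodable node whose degree falls to $w$ is tagged as decodable with probability $p_w$. This ignores the fact that the node has already failed on a larger pattern.

**Lemma 1.** *Fix a Tanner graph and an erasure pattern, and assign the edges of the GC nodes to code positions by independent uniform permutations. Under the schedule of [3], the sequence of residual graphs has the same law for the following decoders:*

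1. *PD with block-ML rules.*
2. *PD with independent thresholds satisfying $P(\Theta_c\ge w)=p_w$.*
3. *P-PD, modified so that a non-decodable node whose degree falls from $w'$ to $w$ is tagged with probability $(p_w-p_{w'})/(1-p_{w'})$.*

*Here $(p_w)$ is the profile of the node in question. If $p_w=0$ for all $w>d$, the third decoder is the original P-PD.*

*Proof.* Subsets of decodable patterns are decodable, so $p_w$ is nonincreasing and the thresholds exist. In the first two decoders, each node is tested on a decreasing sequence of edge sets. Any given history is an intersection of events that concern one node each, so the nodes remain conditionally independent.

Suppose that all tests of a node have failed, the last on a set of size $w'$. This event coincides with the failure of the last test. A subset of size $w$ therefore fails with conditional probability $(1-p_w)/(1-p_{w'})$. After a success, all later tests succeed. These are the transitions of the third decoder.

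Finally, let $p_w=0$ for $w>d$. If $w\ge d$, then $p_{w'}=0$. If $w<d$, then $p_w=1$. In both cases the tagging probability equals $p_w$. ∎

The argument parallels the equivalence of cascade and threshold models in [18]. Both component codes in the comparison of [3, Sec. III-A] have $p_{d+1}=0$, which explains the agreement observed there.

## IV. Non-Asymptotic Analysis

Consider the residual graph after $\ell$ iterations, where $\ell=0$ refers to the end of the initialization. Let $Ee_\ell$ be its number of edges, and $L_i^{(\ell)}$ the number of edges at variable nodes of degree $i$. Let $B^{(\ell)}$ be the number of blocked check sockets, and $B_j^{(\ell)}$ the number of those at nodes with exactly $j$ blocked sockets. For threshold and block-ML rules, $B_j^{(\ell)}$ counts the edges at non-decodable nodes of degree $j$. We always have $B^{(\ell)}\le Ee_\ell$, with equality exactly when the decoder stops.

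Let $\mathcal A_\delta$ be the event that, for every $\ell$ up to the end of decoding, there is a point $(x,y)\in[0,1]^2$, with $y=1$ if $\ell=0$, such that

$$|e_\ell-xy|\le\delta,\qquad|e_\ell-\epsilon y\lambda(y)|\le\delta,\qquad|B^{(\ell)}/E-xf(x)|\le\delta,\tag{4}$$

$$|L_i^{(\ell)}/E-\epsilon\lambda_iy^i|\le\delta,\qquad i=1,\dots,J.\tag{5}$$

**Theorem 2.** *Let a random code from any ensemble of Section II be used on the BEC($\epsilon$) and decoded by Algorithm 1. Let $0<\delta\le1$.*

*(a) For arbitrary local rules at the check nodes,*

$$P(\mathcal A_\delta^c)\le10J\exp\Big(-\frac{E\delta^2}{8J}\Big)+4K\exp\Big(-\frac{E\delta^2}{32K}\Big).\tag{6}$$

*The bound still holds if the points $(x,y)$ must also satisfy $|B_j^{(\ell)}/E-b_j(x)|\le\delta$ for all $j$.*

*(b) For bit-ML rules at all check nodes,*

$$P(\mathcal A_\delta^c)\le10J\exp\Big(-\frac{E\delta^2}{8J}\Big)+\frac{32}{\delta}\exp\Big(-\frac{E\delta^2}{216}\max\Big\{\delta,\frac1{\sqrt K}\Big\}\Big).\tag{7}$$

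*Proof.* See Appendix A. ∎

Let $J$ be fixed. For fixed $K$, part (a) gives deviations of order $E^{-1/2}$, and of order $E^{-1/4}$ at the confidence level of (1). Part (b) needs no assumption on $K$. Its right-hand side is $O(\exp(-\sqrt E))$ at $\delta=7E^{-1/6}$, and tends to zero at $\delta=6(\log E/E)^{1/3}$.

### A. The residual degree distribution in closed form

**Corollary 3.** *Outside an event whose probability is bounded as in (6), for every $\ell$ with $e_\ell\ge3K\delta$ there is a $y$ that satisfies (5) and*

$$|B_j^{(\ell)}/E-b_j(\epsilon\lambda(y))|\le17K\delta,\qquad j=1,\dots,K.$$

*Proof.* Take $(x,y)$ from Theorem 2(a) and put $x'=\epsilon\lambda(y)$. By (4), the ratio $t$ of the larger of $x,x'$ to the smaller satisfies $t-1\le2\delta/(e_\ell-\delta)\le1/K$.

The function $g=\sum_{i\ge j}b_i$ is nondecreasing by (2). It is a nonnegative combination of terms $x^w(1-x)^{K_c-w}$, so $g(x)/x^K$ is nonincreasing. Also $g(x)\le b(x)\le e_\ell+\delta$. Hence

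$$|g(x')-g(x)|\le(t^K-1)g(x)\le2K(t-1)(e_\ell+\delta)\le8K\delta.$$

Since $b_j$ is a difference of two such functions, the claim follows. ∎

We can now measure the error of the uncorrected P-PD on $\mathcal C_{J,K,\nu}$, assuming as in [3] that $p_w=0$ for $w\ge d+2$. Let $\bar r_j$ be the fraction of edges at non-decodable GC nodes of degree $j$. Substituting $l_i=\epsilon\lambda_iy^i$ and $x=\epsilon\lambda(y)$ in the equations of [3, Thm. 4] gives

$$x\,\frac{d\bar r_j}{dx}=j\big(\bar r_j-(1-p_j)\bar r_{j+1}\big),\qquad j\ge d.$$

We have dropped the term $-w\mathbb I[w=j]$ printed in their equation for $\bar r_{cj}$, since non-decodable nodes are never selected. With the initial conditions at $x=\epsilon$, the solution agrees with the GC part of (3) for $j>d$. For $j=d$, differentiation verifies that it is

$$\bar r_d=\nu(1-p_d)\binom{K-1}{d-1}x^d\big[(1-p_{d+1})(1-x)^{K-d}+p_{d+1}(1-\epsilon)^{K-d}\big].$$

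For the actual block-ML decoder, Corollary 3 shows that the bracket is $(1-x)^{K-d}$. Thus, when $p_{d+1}>0$, the equations of [3] strictly undercount the non-decodable nodes for $0<x<\epsilon$. This concerns Families VI–IX of [3]. For those families, Theorem 2 covers the actual decoder and the corrected P-PD of Lemma 1, but not the uncorrected P-PD.

### B. The iterative-decoding threshold

Let $e_\infty$ be the final value of $e_\ell$, and put

$$e^*(\epsilon)=\max\{xy:\ (x,y)\in[0,1]^2,\ x\le\epsilon\lambda(y),\ y\le f(x)\}.$$

The maximum is attained at the largest fixed point of the density evolution map $x\mapsto\epsilon\lambda(f(x))$. If $f\not\equiv0$, it vanishes below $\epsilon^*=\inf_{0<x\le1}x/\lambda(f(x))$ and is positive above it.

**Corollary 4.** *Let $\gamma,\eta\in(0,1]$ and $\delta=\gamma\eta/(24J)$, and assume $E\delta\ge J$. On the event $\mathcal A_\delta$:*

1. *If $\epsilon+\gamma\le1$, then $e_\infty\le\max\{\eta,e^*(\epsilon+\gamma)\}$.*
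2. *If $\gamma\le\epsilon$ and $e^*(\epsilon-\gamma)\ge\eta$, then $e_\infty\ge e^*(\epsilon-\gamma)$.*

*Proof.* 1) Suppose $e_\infty\ge\eta$, take $(x,y)$ for the last iteration, and put $t=1-4\delta/\eta$. All remaining check sockets are blocked, so (4) gives

$$xy\ge te_\infty,\qquad\epsilon\lambda(y)\ge tx,\qquad f(x)\ge ty.$$

Let $y'=ty$ and $x'=(\epsilon+\gamma)\lambda(y')\ge(1+\gamma)t^Jx$. We have $(1+\gamma)t^{J+2}\ge(1+\gamma)(1-\gamma/2)\ge1$. Therefore $x'\ge x$, $y'\le f(x')$ and $x'y'\ge e_\infty$.

2) Let $(x^*,y^*)$ attain $e^*=e^*(\epsilon-\gamma)$. Suppose $e_\ell\in[e^*,e^*+\delta]$ and take $(x,y)$ as in (4). Then $xf(x)$ and $\epsilon y\lambda(y)$ are both at most $e^*+2\delta$. If $x\ge(1+4\delta/\eta)x^*$, then $xf(x)\ge e^*+4\delta$, which is impossible. Otherwise $xy\ge e^*-\delta$ forces $y\ge(1-5\delta/\eta)y^*$, and so

$$\epsilon y\lambda(y)\ge(1-5J\delta/\eta)(1+\gamma)e^*\ge(1+\gamma/2)e^*>e^*+2\delta.$$

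This is impossible too, so $e_\ell$ avoids $[e^*,e^*+\delta]$. It starts at $e_0\ge\epsilon-\delta\ge e^*$ and falls by at most $J/E\le\delta$ per iteration. Hence it stays above $e^*$. ∎

For fixed $J$ and $\eta$ and bit-ML rules, $P(e_\infty>\eta)$ thus passes from $o(1)$ to $1-o(1)$ within $O((\log E/E)^{1/3})$ of the erasure probability at which $e^*$ crosses $\eta$. The implied constant does not depend on the component codes.

## V. Selecting Worst-Case Component Codes

The first exponent in (6) and (7) reflects the channel, since in a regular ensemble $e_0$ is an average of $E/J$ Bernoulli variables. The second exponents cannot be improved either.

**Theorem 5.** *There are absolute constants $K_0,\delta_0,C>0$ with the following property. Let $K\ge K_0$ and $0<\delta\le\delta_0$. Put $\kappa=1/K$ for block-ML rules and $\kappa=\max\{\delta,K^{-1/2}\}$ for bit-ML rules. For every even $E$ with $E\delta^2\kappa\ge1$, there is an ensemble with $E$ edges, variable degree $2$ and check degrees at most $K$ such that, at $\epsilon=\frac12+2\delta$,*

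$$P(\mathcal A_\delta^c)\ge\exp(-CE\delta^2\kappa).$$

*Proof.* See Appendix B. ∎

In particular, block-ML decoding admits no vanishing bound that is uniform in $K$. The next result shows that the scale $E^{-1/3}$ also appears in the outcome of decoding.

**Theorem 6.** *There is a sequence of ensembles with variable degree $2$ and design rate tending to $1/2$, and there are erasure probabilities $\epsilon_\pm=\frac14\pm(\frac1{20}+o(1))E^{-1/3}$, with the following property. Under bit-ML rules and for large $E$, at both $\epsilon_+$ and $\epsilon_-$,*

$$P(e_\infty=0)\ge0.4\qquad\text{and}\qquad P(e_\infty\ge1/5)\ge0.4.$$

*Proof.* See Appendix C. ∎

## VI. Doubly-Generalized LDPC Codes

In a doubly-generalized code, a variable node encodes several transmitted bits with a linear code. One such family is analyzed in [3, Thm. 5]. Given the channel output, the node acts by the bit-ML rule of the subcode in which its received bits are zero. These random rules are independent across nodes, also under independent random puncturing.

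**Theorem 7.** *Let the variable nodes have degree at most $J$ and arbitrary independent local rules. Define $g$ from these rules as $f$ was defined from the check rules. Then Theorem 2 holds with $\epsilon\lambda(y)$ replaced by $g(y)$ in (4), and with (5) omitted.*

*Proof.* See the end of Appendix A. ∎

## VII. Conclusions and Future Work

With bitwise ML decoding and bounded variable degrees, the EXIT chart describes the peeling of a random GLDPC code whatever the lengths of its component codes. In the worst case the error grows like $K^{1/4}E^{-1/2}$ and saturates at $E^{-1/3}$, up to logarithmic factors. With blockwise decoding it grows like $K^{1/2}E^{-1/2}$.

Our bounds concern the fraction of the graph that survives. They do not bound the block error probability below threshold, which also depends on small stopping sets. Doing so uniformly in the component codes, and treating spatially coupled ensembles, are natural next steps.

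## Appendix A: Random Labels and the Proof of Theorem 2

### A. An exact representation of the decoder

Give every socket an independent uniform label in $(0,1)$. Write $U_t$ for the label of check socket $t$, and realize $S_x$ as $\{t:U_t<x\}$. Define $S'_y$ likewise on the variable side, and let $\beta'$ be the union of the variable rules. Put $W(x)=|\beta(S_x)|$, so that $\mathbb EW(x)=Eb(x)$.

We generate the matching while decoding, starting from $x=y=1$. When Algorithm 1 selects a socket, we match it to the remaining socket of largest label on the opposite side. That label becomes the new $x$ if the partner is a check socket, and the new $y$ otherwise.

**Lemma 8.** *This process has the law of Algorithm 1 on a uniform matching. At all times, the blocked check sockets are $\beta(S_x)$ and the blocked variable sockets are $\beta'(S'_y)$. For $a>0$, with probability at least $1-2\exp(-2Ea^2)$, the number $r$ of remaining edges satisfies $|r/E-xy|\le a$ at all times.*

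*Proof.* Condition on the channel, the rules, the randomness of the schedule, the pairs matched so far, and all values taken by $x$ and $y$. We claim that the remaining labels are independent, uniform on $(0,x)$ on the check side and on $(0,y)$ on the variable side.

This holds initially. The selected socket is chosen without reference to the remaining labels. Among the $r$ labels on the opposite side, the maximum has a uniform position, and given its position and value the others are uniform below it. This proves the claim by induction. It also shows that each partner is uniform, as in a uniform matching.

A step taken with $r$ edges remaining multiplies $xy$ by a Beta$(r,1)$ variable independent of the past, whichever side is selected. If we complete the matching in the same way after the decoder stops, the successive values of $xy$ are therefore distributed as the decreasing order statistics of $E$ uniform variables. When $r$ edges remain, exactly $r$ of these lie below $xy$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that their empirical distribution function differs from the identity by more than $a$ with probability at most $2\exp(-2Ea^2)$. This gives the last assertion.

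Let $T$ be the set of remaining check sockets. We show by induction that

$$\beta(S_x)\subseteq T\subseteq S_x,\tag{8}$$

which by (2) implies $\beta(T)=\beta(S_x)$. A selected check socket lies outside $\beta(T)=\beta(S_x)$, so deleting it preserves (8). If a check socket is deleted as a partner, then $x$ falls to some $x'$ and $T$ becomes $T\cap S_{x'}$. This set contains $\beta(S_x)\cap S_{x'}\supseteq\beta(S_{x'})$. The variable side is symmetric. ∎

### B. Sums of monotone processes

The following bound is a standard consequence of symmetrization.

**Lemma 9.** *Let $Z_c:[0,1]\to[0,k_c]$ be independent, nondecreasing, left-continuous random functions with $Z_c(0)=0$, and let $V=\sum_ck_c^2$. Then $D=\sup_x|\sum_c(Z_c(x)-\mathbb EZ_c(x))|$ satisfies $P(D>a)\le4\exp(-a^2/(8V))$.*

*Proof.* Let $s_c$ be independent uniform signs. Given the $Z_c$, choose independent $\xi_c\in[0,1]$ with $k_cP(\xi_c<x\mid Z_c)=Z_c(x)$. For $\theta>0$, symmetrization and then Jensen's inequality give

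$$\mathbb E\exp(\theta D)\le\mathbb E\exp\Big(2\theta\sup_x\Big|\sum_cs_ck_c\mathbb I[\xi_c<x]\Big|\Big).$$

Given the $\xi_c$, the supremum runs over partial sums of independent symmetric variables. By Lévy's inequality, the right-hand side is at most $2\,\mathbb E\exp(2\theta|\sum_cs_ck_c|)\le4\exp(2\theta^2V)$. Apply Markov's inequality with $\theta=a/(4V)$. ∎

### C. Unresolved erasures of a linear code

In this subsection all check rules are bit-ML. Let $\phi(S)$ be the dimension of the space of words supported in $S$ in the direct sum of the component codes. For a set function $F$, write $\partial_tF(S)=F(S\cup\{t\})-F(S\setminus\{t\})$, so that $\frac d{dx}\mathbb EF(S_x)=\sum_t\mathbb E\,\partial_tF(S_x)$.

The difference $\partial_t\phi(S)$ is $1$ if some codeword supported in $S\cup\{t\}$ is nonzero at $t$, and $0$ otherwise. It is nondecreasing in $S$ and depends only on sockets at the node of $t$. Moreover,

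$$|\beta(S)|=\sum_{t\in S}\partial_t\phi(S),\qquad\frac d{dx}\mathbb E\phi(S_x)=Ef(x).\tag{9}$$

We set $b(x)=0$ for $x<0$ and $b(x)=b(1)$ for $x>1$. Since $0\le W(x)\le W(1)=Eb(1)$, the next two lemmas are trivial when the shifted argument of $b$ leaves $[0,1]$. We exclude that case in their proofs.

**Lemma 10.** *For $x\in[0,1]$ and $a,h>0$, each of the events $W(x)\ge Eb(x+h)+a$ and $W(x)\le Eb(x-h)-a$ has probability at most $\exp(-ah/\sqrt K)$.*

*Proof.* Regard $W=|\beta(\cdot)|$ as a set function. We first show that every monotone set function $F$ satisfies, for $0<x<1$,

$$|\mathrm{Cov}(F(S_x),W(S_x))|\le\sqrt K\,\Big|\frac d{dx}\mathbb EF(S_x)\Big|.\tag{10}$$

Put $v=x(1-x)$ and $S=S_x$. Form $S^\rho$ by keeping each coordinate of $S$ with probability $\rho$ and resampling it otherwise. Then

$$\mathrm{Cov}(F,W)=v\int_0^1\sum_t\mathbb E\big[\partial_tF(S)\,\partial_tW(S^\rho)\big]\,d\rho.\tag{11}$$

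This identity (cf. [15]) holds for any two set functions. Indeed, both sides are bilinear, and on the basis $\chi_A=\prod_{t\in A}(\mathbb I[t\in S]-x)$ both equal $v^{|A|}\,\mathbb I[A=A'\ne\emptyset]$ for the pair $(\chi_A,\chi_{A'})$.

Fix $t$ and let $G=\partial_t\phi$. By (9),

$$0\le\partial_tW\le1+\sum_u\partial_uG,$$

where $u$ runs over the other sockets at the node of $t$. Given $S$, the coordinates of $S^\rho$ are independent with means $q_u=\rho\,\mathbb I[u\in S]+(1-\rho)x$. By concavity, $q_u(1-q_u)\ge(1-\rho)v$. Since $G$ takes values in $\{0,1\}$, Bessel's inequality gives

$$\sum_uq_u(1-q_u)\,\mathbb E[\partial_uG(S^\rho)\mid S]^2\le\tfrac14.$$

By the Cauchy–Schwarz inequality, $\mathbb E[\partial_tW(S^\rho)\mid S]\le1+\frac12\sqrt{K/((1-\rho)v)}$. The integral of this bound over $\rho$, multiplied by $v$, is $v+\sqrt{Kv}\le\sqrt K$. All the $\partial_tF$ have the same sign, so (11) gives (10).

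Now let $\psi_\pm(\theta,z)=\log\mathbb E\exp(\pm\theta W(z))$ for $\theta\ge0$. Applying (10) to $F=\exp(\pm\theta W)$ gives

$$\partial_\theta\psi_\pm\le\pm Eb(z)\pm\sqrt K\,\partial_z\psi_\pm.$$

Follow the line $z=x\pm(h-\theta\sqrt K)$ for $0\le\theta\le\theta_0=h/\sqrt K$. Along it, the total derivative of $\psi_\pm$ is at most $\pm Eb(z)\le\pm Eb(x\pm h)$. Since $\psi_\pm(0,\cdot)=0$, we obtain $\psi_\pm(\theta_0,x)\le\pm\theta_0Eb(x\pm h)$. Markov's inequality completes the proof. ∎

**Lemma 11.** *For $x\in[0,1]$ and $0<h\le1/2$, each of the events $W(x)\ge E(b(x+2h)+6h)$ and $W(x)\le E(b(x-2h)-6h)$ has probability at most $2\exp(-Eh^3)$.*

*Proof.* For $0\le u<v=u+h\le1$, let $\Delta=\phi(S_v)-\phi(S_u)$. We bound the tails of $\Delta$ and then compare $\Delta$ with $W$.

*1) Tails of $\Delta$.* Take $s\in\{h,-h\}$ with $[u+s,v+s]\subseteq[0,1]$, and number the check sockets $1,\dots,E$. Let $\Phi_t(z)$ be the conditional mean of $\phi(S)$, given $U_1,\dots,U_t$, when $S$ agrees with $S_z$ on the first $t$ sockets and contains each later socket independently with probability $z+s$. Put $M_t=\Phi_t(v)-\Phi_t(u)$. By (9),

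$$M_0=E\int_{u+s}^{v+s}f(z)\,dz,\qquad M_E=\Delta.$$

We have $\Phi_t(z)-\Phi_{t-1}(z)=\alpha_t(z)(\mathbb I[U_t<z]-z-s)$, where $\alpha_t(z)$ is the corresponding conditional mean of $\partial_t\phi$. It depends only on $U_1,\dots,U_{t-1}$. Since $\partial_t\phi$ is monotone, $0\le\alpha_t(u)\le\alpha_t(v)\le1$. With $d_t=\alpha_t(v)-\alpha_t(u)$, we can write $M_t-M_{t-1}=X_t+Y_t$, where

$$X_t=d_t(\mathbb I[U_t<v]-v-s),\qquad Y_t=\alpha_t(u)(\mathbb I[u\le U_t<v]-h).$$

The purpose of the shift $s$ is to give $X_t$ a drift that outweighs its variance. Condition on $U_1,\dots,U_{t-1}$. Hoeffding's lemma gives

$$\mathbb E\exp(2sX_t)\le\exp(h^2d_t^2/2-2h^2d_t)\le1.$$

The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E\exp(2sY_t)\le\exp(4h^3)$. By the Cauchy–Schwarz inequality and iteration over $t$,

$$\mathbb E\exp(s(\Delta-M_0))\le\exp(2Eh^3).$$

Since $f$ is nondecreasing, Markov's inequality yields

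$$P\big(\Delta\ge Eh(f(v+h)+3h)\big)\le\exp(-Eh^3)\quad\text{if }v+h\le1,\tag{12}$$

$$P\big(\Delta\le Eh(f(u-h)-3h)\big)\le\exp(-Eh^3)\quad\text{if }u-h\ge0.\tag{13}$$

*2) Lower tail of $W(x)$.* Take $v=x\ge2h$. Every codeword supported in $S_v$ is supported in $\beta(S_v)$, and deleting one socket lowers $\phi$ by at most one. Hence $\Delta\le|\beta(S_v)\setminus S_u|$. Given $S_v$, the right-hand side is binomial with parameters $W(x)$ and $h/x$.

If $W(x)\le E(b(x-2h)-6h)$, the mean of this binomial is at most $Eh(f(x-2h)-6h)\le Eh$. By Bernstein's inequality, it exceeds its mean by more than $3Eh^2$ with probability at most $\exp(-Eh^3)$. If it does not, the event in (13) occurs.

*3) Upper tail of $W(x)$.* Take $u=x$, where we may assume $x>0$. As $z$ decreases from $v$ to $u$, each element leaves $S_z$ at rate $1/z$, and $\phi(S_z)$ drops by one exactly when that element lies in $\beta(S_z)$. Thus $\Delta$ is the final value of a counting process with compensator

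$$\Lambda=\int_u^vW(z)\,\frac{dz}z\ge\frac{hW(x)}{x+h}.$$

Its exponential martingale gives $\mathbb E\exp(-\theta\Delta+(1-\exp(-\theta))\Lambda)=1$.

If $W(x)\ge E(b(x+2h)+6h)$, then $\Lambda\ge\mu:=Eh(f(x+2h)+6h)$, where $\mu\le4Eh$. With $a=3Eh^2$ and $\theta=a/\mu$,

$$P(\Lambda\ge\mu,\ \Delta\le\mu-a)\le\exp(\theta^2\mu/2-\theta a)=\exp(-a^2/(2\mu))\le\exp(-Eh^3).$$

If instead $\Delta>\mu-a$, the event in (12) occurs. ∎

### D. Proofs of Theorems 2 and 7

Let $(x_\ell,y_\ell)$ be the value of $(x,y)$ after $\ell$ iterations. Only variable sockets are selected during initialization, so $y_0=1$. By Lemma 8, except with probability $2\exp(-E\delta^2/2)$,

$$|e_\ell-x_\ell y_\ell|\le\delta/2\quad\text{for all }\ell.\tag{14}$$

After the initialization and after each iteration, all remaining variable sockets are blocked. Hence $Ee_\ell=|\beta'(S'_{y_\ell})|$, and $L_i^{(\ell)}$ is the contribution of the degree-$i$ nodes to this count. For fixed $y$, the means of these counts are $E\epsilon y\lambda(y)$ and $E\epsilon\lambda_iy^i$. Apply Lemma 9 to these $J+1$ sums, with $V\le JE$ and $a=\delta E$. We find that (14), (5) and the middle inequality of (4) all hold at $y=y_\ell$, except with probability $10J\exp(-E\delta^2/(8J))$.

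For part (a), apply Lemma 9 for each $j\le K$ to

$$Z_c(x)=|\beta_c(S_x)|\,\mathbb I[|\beta_c(S_x)|\ge j],$$

with $V\le KE$ and $a=\delta E/2$. By Lemma 8, $\sum_cZ_c(x_\ell)=\sum_{i\ge j}B_i^{(\ell)}$. The case $j=1$ gives the last inequality of (4), and differences give the bounds on $B_j^{(\ell)}$. This proves (6).

For part (b), put $h=\delta/6$ and take a grid in $[0,1]$ that contains both endpoints, has mesh at most $h$, and has at most $8/\delta$ points. At each point apply Lemma 11 if $h\ge K^{-1/2}$. Otherwise apply Lemma 10 with shift $2h$ and $a=6hE$. Since $W$ and $b$ are nondecreasing, outside an event bounded by the second term of (7) we have

$$b(x-3h)-\delta\le W(x)/E\le b(x+3h)+\delta\quad\text{for all }x\in[0,1].$$

Now $B^{(\ell)}=W(x_\ell)$. By continuity of $b$, some $x\in[0,1]$ with $|x-x_\ell|\le\delta/2$ satisfies $|B^{(\ell)}/E-b(x)|\le\delta$. By (14), $|e_\ell-xy_\ell|\le\delta$. This proves (7).

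For Theorem 7, note that Lemmas 8 and 9 require only (2) and the independence of the variable rules. The mean of $|\beta'(S'_y)|$ becomes $Eyg(y)$, and the rest of the proof is unchanged. ∎

## Appendix B: Proof of Theorem 5

For a uniformly random parity-check matrix with $r$ rows and a fixed set $S$ of $w$ positions, the bit-ML rule satisfies

$$P(\beta_c(S)\ne\emptyset)\le2^{w-r},\qquad P(t\notin\beta_c(S))\le2^{r-w+1}\quad(t\in S).\tag{15}$$

The first is a union bound over nonzero words. The second event requires that the other $w-1$ columns fail to span $\mathbb F_2^r$, and we take a union bound over hyperplanes.

*1) Component codes.* Let $\sigma^2=1/144$. For each of the two rules and all large $k$, we exhibit a code of length $k$ for which $X=|\beta_c(S_{1/2})|/k$ has variance at least $\sigma^2$.

For the block-ML rule, take the code $\{00\cdots0,\,110\cdots0\}$. Then $P(X=0)=3/4$ and $P(X\ge1/2)\ge1/8$.

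For the bit-ML rule, take a random matrix with $r=\lfloor k/2\rfloor$ rows. By (15) and Markov's inequality, except with probability $2^{-9}$, a pattern of weight at most $r-10$ is fully resolved, and one of weight at least $r+11$ is at most half resolved. Each weight range has probability tending to $1/2$. Hence some matrix has $P(X=0)\ge1/3$ and $P(X\ge1/4)\ge1/3$.

In both cases the variance bound follows from $\mathrm{Var}\,X=\frac12\mathbb E(X-X')^2$, with $X'$ an independent copy.

*2) The ensemble.* Put $A=736/\sigma^2$. In the block-ML case let $k=K$ and $\omega=1/4$. In the bit-ML case let $k=\min\{K,\lfloor(A\delta)^{-2}\rfloor\}$ and $\omega=k^{-1/2}$. Define

$$m=\Big\lfloor\frac{\omega E}{2k}\Big\rfloor,\qquad\theta=\frac{A\delta}\omega,\qquad N=\frac{E\delta^2}{k\omega}.$$

For suitable $K_0$ and $\delta_0$, the length $k$ is as large as we need, $\theta\le1$, and

$$1\le E\delta^2\kappa\le N\le2AE\delta^2\kappa.$$

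Since $\omega E/(2k)=A^2N/(2\theta^2)\ge1$, we also have $mk\ge\omega E/4$ and $A^2N/4\le m\theta^2\le A^2N/2$. Use $m$ GC nodes with the code of step 1, and fill the other sockets with SPC nodes of degrees 3 and 4.

For $x\in[1/2,3/4]$, every node satisfies

$$\frac d{dx}\mathbb E|\beta_c(S_x)|=\frac{\mathrm{Cov}(|\beta_c(S_x)|,w_c)}{x(1-x)}\le2K_c^{3/2},$$

where $w_c$ is the number of its sockets in $S_x$. For the block-ML code, the mean is $x^2(2+(k-2)x)$, whose derivative is at most $3k$. Summing over nodes gives $b'\le5$ on this interval in both cases.

On $\mathcal A_\delta$, the point for $\ell=0$ has $x\le\frac12+4\delta$. Therefore

$$B^{(0)}\le E\big(b(\tfrac12)+21\delta\big).\tag{16}$$

*3) A deviation.* Let $\Sigma$ be the sum of the $m$ centered copies of $X$. The inequality $\exp(z)\ge1+z+z^2/3$ for $|z|\le1$ and Hoeffding's lemma give

$$\mathbb E\exp(\theta\Sigma)\ge\exp(m\theta^2\sigma^2/4),\qquad\mathbb E\exp(2\theta\Sigma)\le\exp(m\theta^2/2).$$

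By the Paley–Zygmund inequality, $\exp(\theta\Sigma)$ is at least half its mean with probability at least $\frac14\exp(-A^2N)$. Since $m\theta^2\sigma^2\ge8$, on that event

$$k\Sigma\ge km\theta\sigma^2/8\ge23\delta E.$$

The SPC contribution to $W(1/2)$ is independent of $\Sigma$ and has variance at most $E$. As $E\delta^2=k\omega N\ge\sqrt k\,N$, Chebyshev's inequality shows that it is at least its mean minus $\delta E$ with probability at least $1/2$. Thus

$$P\big(W(\tfrac12)\ge E(b(\tfrac12)+22\delta)\big)\ge\tfrac18\exp(-A^2N).$$

By Lemma 8 and Hoeffding's inequality for the channel, $x_0\ge e_0-\delta\ge1/2$ except with probability $3\exp(-E\delta^2)$. In that case $B^{(0)}\ge W(1/2)$. So, once $\sqrt k\ge A^2+4$, inequality (16) fails with probability at least

$$\tfrac18\exp(-A^2N)-3\exp(-\sqrt k\,N)\ge\tfrac1{16}\exp(-A^2N).$$

The bounds on $N$ give the theorem. ∎

## Appendix C: Proof of Theorem 6

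Let $E$ be even, $k=\lceil E^{2/3}\rceil$ and $\epsilon_\pm=\frac14\pm k/(20E)$. Use two check nodes, of degrees $k$ and $E-k$, with random parity-check matrices having

$$r_1=\lfloor k/4\rfloor,\qquad r_2=\lfloor(E-k)/4-k/10\rfloor$$

rows. The design rate $1-2(r_1+r_2)/E$ tends to $1/2$.

Let $w_1,w_2$ be the residual degrees of the two nodes after initialization. We have $e_0=\epsilon_\pm+O_P(E^{-1/2})$, and given $e_0$ the variable $w_1$ is hypergeometric. Hence $(w_1-r_1)/\sqrt k$ converges in law to a normal variable with mean $\pm1/20$ and variance $3/16$. Also,

$$w_2-r_2=k/10\pm k/20+o_P(k).$$

Each of the events $w_1\ge r_1+k^{1/4}$ and $w_1\le r_1-k^{1/4}$ therefore has limiting probability above $0.45$.

On the first event, (15) and a union bound show that, except with probability $o(1)$, neither node has a free socket. Then $e_\infty=e_0\ge1/5$, again except with probability $o(1)$.

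On the second event, (15) shows that, except with probability $o(1)$, the first node resolves all its $w_1=k/4+o_P(k)$ sockets. The expected number of variable nodes with both edges at that node is $O(k^2/E)=o(k)$. Removing its neighbors therefore leaves at most $r_2-k/10+o_P(k)$ sockets at the second node. This set is determined by the graph and the channel, so it is independent of the matrices. By (15), it is fully resolved except with probability $o(1)$. By (2), we then have $e_\infty=0$ under every schedule.

The sum of the exceptional probabilities at $\epsilon_+$ and $\epsilon_-$ is $o(1)$ on average over the matrices. It is therefore $o(1)$ for some fixed choice of them. ∎

## References

[1] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, no. 5, 1981.

[2] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

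[3] Y. Liu, P. M. Olmos, and T. Koch, "A probabilistic peeling decoder to efficiently analyze generalized LDPC codes over the BEC," *IEEE Trans. Inf. Theory*, vol. 65, no. 8, 2019. Our references are to arXiv:1709.00873.

[4] N. C. Wormald, "Differential equations for random processes and random graphs," *Ann. Appl. Probab.*, vol. 5, no. 4, 1995.

[5] L. Warnke, "On Wormald's differential equation method," arXiv:1905.08928.

[6] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[7] D. Chang, Q. Peng, Z. Ma, G. Wang, and D. Yin, "Density evolution analysis of generalized low-density parity-check codes under a posteriori probability decoder," arXiv:2404.01136.

[8] D. G. M. Mitchell, P. M. Olmos, M. Lentmaier, and D. J. Costello, "Spatially coupled generalized LDPC codes: Asymptotic analysis and finite length scaling," arXiv:1910.14110.

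[9] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," arXiv:cs/0406050.

[10] A. Dembo and A. Montanari, "Finite size scaling for the core of large random hypergraphs," *Ann. Appl. Probab.*, vol. 18, no. 5, 2008.

[11] M. Alipour, O. Etesami, G. Maatouk, and A. Shokrollahi, "Irregular product codes," arXiv:1206.2276.

[12] C. Häger, H. D. Pfister, A. Graell i Amat, and F. Brännström, "Density evolution for deterministic generalized product codes on the binary erasure channel at high rates," arXiv:1512.00433.

[13] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," arXiv:math/0508453.

[14] H. Amini, E. Bayraktar, and S. Chakraborty, "A central limit theorem for diffusion in sparse random graphs," arXiv:2103.00357.

[15] S. G. Bobkov, F. Götze, and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, vol. 7, no. 3, 2001.

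[16] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[17] H. D. Pfister, O. Sprumont, and G. Zémor, "Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels," arXiv:2611.14087.

[18] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, 1990.
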